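# Attainable Regions of Attraction of CBF-Based Safety Filters with Linear Nominal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safety filter based on a control barrier function (CBF) can destroy the convergence for which the nominal controller was designed. We ask how much of this loss can be removed by redesigning that controller. The plant is linear, controllable and of any dimension, with one unbounded input and one affine constraint of relative degree one. The nominal controller is any stabilizing linear system started at rest. Its order and the CBF gain may depend on the compact set of states to be recovered. We show that a polytope of internal states around the origin can be recovered exactly when its vertices have safe recovery signals that satisfy a sign condition on the positive real Laplace axis. We then determine all plants for which linear controllers recover every compact set that arbitrary safe controllers recover. For the other plants, the loss depends on the number $N$ of positive real zeros of the constraint. If $N$ is even, linear controllers recover every compact set that is recoverable under a constraint tightened by a constant factor. If $N\ge3$ is odd, no factor is enough.

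## I. Introduction

A CBF-based safety filter changes a nominal input by the smallest amount that enforces a barrier inequality [1]. Its appeal is modularity: one designs a familiar, typically linear, controller and leaves the constraint to the filter. The filter, however, can create equilibria, cycles and unbounded trajectories [2], [3].

For linear plants with affine constraints, [4] related these effects to the invariant zeros of the constraint and gave sufficient conditions for global stability. A frequency-domain test for full relative degree appears in [5], and [6] characterized the stabilizing linear gains that satisfy the barrier inequality everywhere. In [7], the internal dynamics are treated as a system with a nonnegative input. Kiss et al. [8] determined the region of attraction for a given stable planar loop. They showed that a positive zero leaves safe states from which the loop diverges, and listed higher dimensions and the shaping of this region by controller synthesis as future work.

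Some safe states cannot be recovered by any controller. For linear systems with constraints, Stoorvogel, Saberi and Shi [9] showed that every compact subset of the recoverable set is attained by a continuous *nonlinear* feedback. For the related problem of input saturation, Hu and Lin [10] showed that saturated linear feedback suffices with one input and at most two antistable poles. Neither result says what is lost by placing a linear controller, of unrestricted order, behind a one-sided filter.

This leads to our question: *which sets of initial states can a safety filter recover with some linear nominal controller, and how do they compare with those that arbitrary safe controllers recover?*

We make three contributions, for controllable single-input plants with one constraint of relative degree one. First, Theorem 1 gives a necessary and sufficient condition for recovering a polytope of internal states. The only obstruction is that the correction made by the filter has one sign. Second, Theorem 2 lists all zero patterns for which linear controllers lose nothing on compact sets. For every other pattern, there is a finite set of recoverable states on which every linear controller and every gain produce a diverging trajectory. Third, we measure the loss by a ratio $\theta^*\in[0,1]$. Apart from one nongeneric case that we leave undecided, $\theta^*=0$ exactly when the number of positive real zeros is odd and at least three. Two examples illustrate the results.

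Several tools are classical. Proposition 1 follows the duality arguments for positive controls in [11] and the reduction to the zero dynamics in [9]. The moment geometry is that of [12], and evaluating transforms on the real axis is familiar from the study of undershoot [13]. Our construction uses ridge approximation [14], the idea of time-multiplexing one neuron through delays [15], a Youla-type parametrization as in anti-windup design [16], and a high-gain cascade as in [7].

## II. Background

### A. Safety filters with linear nominal controllers

Consider
$$\dot x=Ax+Bu,\qquad h(x)=c^\top x+d,\qquad x\in\mathbb R^n,\ n\ge2,\ u\in\mathbb R .$$
We assume that

- $(A,B)$ is controllable;
- $d>0$;
- $c^\top B\ne0$.

After scaling, $d=1$ and $c^\top B=1$. With $y=c^\top x$, the safe set is $\{y\ge-1\}$. The input closest to $u_{\rm nom}$ that satisfies $\dot h+\alpha h\ge0$, with gain $\alpha>0$, is
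$$u=\max\{u_{\rm nom},\,-c^\top Ax-\alpha h(x)\}=u_{\rm nom}+\lambda,\qquad\lambda\ge0. \tag{1}$$

A *linear nominal controller* is a finite-dimensional system
$$\dot x_c=A_cx_c+B_cx,\qquad u_{\rm nom}=C_cx_c+D_cx,\qquad x_c(0)=0,$$
for which the unfiltered closed loop is Hurwitz. Static gains are included. A set of safe states is *linearly recoverable* if, for one such controller and one gain, $(x,x_c)\to0$ from all of its points.

The filtered loop is the unfiltered loop driven by $\lambda$. Hence
$$y=\varphi\,x(0)+\kappa*\lambda \tag{2}$$
with exponentially decaying $\varphi$ and $\kappa$. Let a hat denote the Laplace transform, and put $G=\hat\kappa$. If bounded closed-loop trajectories start from states $x_i$ with $\sum a_ix_i=0$ and $a_i\ge0$, then
$$\sum a_i\hat y_i(s)=G(s)\sum a_i\hat\lambda_i(s),\qquad \sum a_i\hat\lambda_i(s)\ge0,\qquad s>0. \tag{3}$$

### B. Normal form

Let $w\in\mathbb R^{n-1}$ be linear coordinates that vanish on $B$, and write $x=(w,y)$. Then
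$$\dot w=Zw+gy,\qquad \dot y=c^\top Ax+u .$$
The pair $(Z,g)$ is controllable. The eigenvalues of $Z$ are the *zeros* of the constraint. A compactly supported signal $y$ steers the internal state
$$\mathcal Ly:=-\int_0^\infty e^{-Zt}g\,y(t)\,dt$$
to the origin. We call $y$ a *loop* if $\mathcal Ly=0$. A *step signal* has compact support and is constant on the intervals $[j\Delta,(j+1)\Delta)$, where $\Delta$ is a power of two.

Let $z_1\le\dots\le z_N$ be the positive real zeros, repeated with multiplicity, and let $\mu$ be the multiplicity of $z_1$. The functions $f_q(t)=q^\top e^{-Zt}g$ are the real exponential polynomials generated by $t^je^{-zt}$, with $z$ a zero and $j$ below its multiplicity. Put
$$f_*(t)=(1+t)^{\mu-1}e^{-z_1t},\qquad \mathcal V=\{f_q: f_q=O(f_*)\},\qquad\mathcal V_0=\{f_q:f_q=o(f_*)\},$$
with $\mathcal V=\{0\}$ if $N=0$. Both spaces are invariant under time shifts. Define $\Lambda_w\in\mathcal V^*$ by $\Lambda_w(f_q)=-q^\top w$. The map $w\mapsto\Lambda_w$ is onto.

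Integrating the derivative of $q^\top e^{-Zt}w(t)$ shows that, if $w$ and $y$ are bounded,
$$\int_0^\infty fy\,dt=\Lambda_{w(0)}(f),\qquad f\in\mathcal V. \tag{4}$$
The response $\kappa$ starts from $w=0$, so $G$ vanishes at $z_1,\dots,z_N$, with multiplicity.

### C. The recoverable set

Let $\mathcal R$ be the set of states from which some input keeps $y\ge-1$ and drives $x$ to zero. Let $\mathcal N$ be the set of all $\mathcal Ly$ with $y\ge-1$ bounded and compactly supported.

**Proposition 1** *(Recoverable set).* We have $\mathcal R=\mathcal N\times[-1,\infty)$ and
$$\mathcal N=\Big\{w:\ \Lambda_w(f)+\int_0^\infty f>0\ \text{ for all nonzero } f\in\mathcal V,\ f\ge0\Big\}. \tag{5}$$
Every point of $\mathcal N$ is $\mathcal Ly$ for a step signal $y>-1$.

*Proof.* The set $\mathcal N$ is convex and, by controllability, contains a neighborhood of the origin. Concatenating signals shows that it is open and that $\mathcal R\subset\mathcal N\times[-1,\infty)$. The step signals $y>-1$ give a dense convex subset of $\mathcal N$, hence all of it. The same holds for smooth signals $y\ge-1$ with a prescribed $y(0)$, and these are produced by $u=\dot y-c^\top Ax$. This gives the reverse inclusion.

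If $w=\mathcal Ly$, the expression in (5) equals $\int f(y+1)>0$. If $w\notin\mathcal N$, separation gives $q\ne0$ with $q^\top w\ge-\int f_qy$ for all admissible $y$. Hence $f_q\ge0$ and $\int f_q\le q^\top w$. The slowest terms of $f_q$ have the form $t^je^{-\sigma t}$ times a nonnegative trigonometric polynomial, which must have a positive constant term. So $\sigma$ is a positive real zero of multiplicity above $j$, and $f_q\in\mathcal V$ violates (5). ∎

The set $\theta\mathcal R$ is the recoverable set of the tightened constraint $y\ge-\theta$. We define the *linear recovery ratio*
$$\theta^*:=\sup\{\theta\in(0,1]:\text{ every compact subset of }\theta\mathcal R\text{ is linearly recoverable}\},$$
with $\theta^*=0$ if there is no such $\theta$.

## III. Main results

We first characterize the linearly recoverable polytopes, and then use the zeros to locate $\theta^*$.

We need Bernstein's theorem [17]: a polynomial positive on $[0,\rho]$ is, for every large $L$, a nonnegative combination of the polynomials $(\xi/\rho)^j(1-\xi/\rho)^{L-j}$, $0\le j\le L$. It has the following consequence.

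**(B)** Given finitely many polynomials $P$ positive on $[0,1]$, there are $\rho>1$ and $L$ such that each $P(\xi)(1-\xi/\rho)^{-L}$ has nonnegative, summable Taylor coefficients.

### A. A sign criterion

Given $p_1,\dots,p_r\in\mathbb R^{n-1}$, let
$$\mathcal A=\Big\{a\ge0:\ \sum a_i=1,\ \sum a_ip_i=0\Big\}.$$
A *mixture* of signals $y_1,\dots,y_r$ is $\bar y=\sum a_iy_i$ with $a\in\mathcal A$. Step signals $y_i>-1$ with $\mathcal Ly_i=p_i$ form a *coherent family* if there is no $s>0$ at which the transforms of two mixtures have strictly opposite signs.

**Theorem 1** *(Sign criterion).* Suppose that $\Pi=\operatorname{conv}\{p_1,\dots,p_r\}$ contains the origin in its interior. The following are equivalent.

(i) The states $(p_i,0)$ form a linearly recoverable set.

(ii) The points $p_i$ admit a coherent family.

(iii) Every compact subset of $\Pi\times[-1,\infty)$ is linearly recoverable.

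*Proof.* Clearly (iii) implies (i).

*(i) implies (ii).* The region of attraction is open, so $(p_i/\theta,0)$ is also recovered for some $\theta<1$. Scaling (2) gives
$$\Phi p_i+\kappa*\lambda_i\ge-\theta,$$
where $\Phi$ is the part of $\varphi$ acting on $w$, and $\lambda_i\ge0$ is continuous with compact support.

Cut off $\Phi$ and $\kappa$ continuously at a late time, and steer the small remaining internal state to zero by a small continuous signal. Sample the results on a fine grid, and remove the small errors in $\mathcal L$ with a fixed right inverse consisting of step signals. This gives step signals $\Phi',\kappa'$, uniformly close to $\Phi,\kappa$, with $\mathcal L\Phi'=I$ and $\mathcal L\kappa'=0$.

Let $m_{ij}\ge0$ be the integral of $\lambda_i$ over the $j$th grid interval. For a fine enough approximation,
$$y_i=\Phi'p_i+\sum_jm_{ij}\,\kappa'(\cdot-j\Delta)>-1. \tag{6}$$
The transform of every mixture is a nonnegative multiple of $\hat\kappa'(s)$, which proves (ii).

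*(ii) implies (iii).* We first modify a coherent family so that it has the form (6). On a common grid, identify a step signal having values $c_j$ with the polynomial $\sum c_j\xi^j$. Its transform has the sign of this polynomial at $\xi=e^{-s\Delta}$. The loops form an ideal of $\mathbb R[\xi]$.

Let $Y_i$ be the polynomials of the family. For each linear relation $\sum a_ip_i=0$, the polynomial $Y_a=\sum a_iY_i$ is a loop. If all $Y_a$ vanish, (6) holds with $\kappa'=0$. Otherwise their greatest common divisor $K$ is a loop, and $Y_a=KM_a$, where the $M_a$ have no common root.

By coherence and continuity, the numbers $M_a(\xi)$, $a\in\mathcal A$, do not take opposite signs at any $\xi\in[0,1]$. There is $a^*\in\mathcal A$ with all entries positive. It is interior to the cone of nonnegative relations, and $a\mapsto M_a(\xi)$ is a nonzero linear functional, so $M_{a^*}(\xi)\neq0$. After fixing the sign of $K$, we have $M_a\ge0$ on $[0,1]$ for all $a\in\mathcal A$. Adding a small positive multiple of $K$ to every $Y_i$ makes these inequalities strict.

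Choosing a basis among the $p_i$, write
$$Y_i=\Phi_0p_i+KN_i,\qquad \mathcal L\Phi_0=I,\qquad \sum a_iN_i=M_a .$$
Apply (B) to the $M_a$ at the vertices of $\mathcal A$. Put $\kappa'=K(1-\xi/\rho)^L$ and $N_i(1-\xi/\rho)^{-L}=\sum_jn_{ij}\xi^j$. Then $\sum_ia_in_{ij}\ge0$ for all $a\in\mathcal A$. Truncating these series at a high degree changes each $Y_i$ by a uniformly small loop. By Farkas' lemma, there are rows $\ell_j$ with $m_{ij}:=n_{ij}-\ell_jp_i\ge0$. Thus (6) holds with $\Phi'=\Phi_0+\kappa'\sum_j\ell_j\xi^j$.

Triangulating $\Pi$ from the origin gives continuous $b_i:\Pi\to[0,1]$ with $b_i(0)=0$, $\sum b_i\le1$ and $\sum b_i(w)p_i=w$. Put $m_j=\sum_ib_im_{ij}$. For some $\theta<1$,
$$\Phi'(t)w+\sum_jm_j(w)\,\kappa'(t-j\Delta)\ge-\theta,\qquad t\ge0,\ w\in\Pi. \tag{7}$$
Proposition 2 in Section IV turns (7) into a controller and proves (iii). ∎

A simplex around the origin has only one mixture. Hence every such simplex in $\mathcal N$ satisfies Theorem 1(iii).

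### B. The linear recovery ratio

**Theorem 2** *(Recovery and the zeros).*

(a) Every compact subset of $\mathcal R$ is linearly recoverable, so that $\theta^*=1$, in each of the following cases:

- $N=0$;
- $N=1$ and no zero has real part greater than $z_1$;
- $N=2$ and every nonreal zero has real part less than $z_1$.

(b) In all other cases, $\theta^*<1$.

(c) If $N\ge3$ is odd, then $\theta^*=0$.

(d) If $N$ is even, or if $N=1$ and no nonreal zero has real part equal to $z_1$, then $\theta^*>0$.

Moreover, for some $\theta<1$ in case (b), and for every $\theta>0$ in case (c), there is a finite subset of $\theta\mathcal R$ with the following property. For every linear nominal controller and every gain, the closed-loop state is unbounded from at least one of its points.

The theorem leaves one point undecided: whether $\theta^*>0$ when $N=1$, one nonreal zero has real part exactly $z_1$, and another has a larger real part.

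Both halves of the proof use the convolutions
$$J_s=e^{-st}*e^{-z_2t}*\dots*e^{-z_Nt},\qquad s\ge z_1 .$$
As $s\downarrow z_1$, we have $0\le J_s\uparrow J_*:=J_{z_1}\in\mathcal V$, and $J_*/f_*$ tends to some $c_*>0$ as $t\to\infty$. For $s>z_1$, we have $J_s=o(f_*)$. Also $J_s\notin\mathcal V$, because the pole of its transform at $-s$ has too high an order. Finally, $(-1)^{N-1}J_s$ is the divided difference of $z\mapsto e^{-zt}$ at $s,z_2,\dots,z_N$. So if $\bar y$ is bounded and annihilates $\mathcal V$,
$$\int_0^\infty J_s\,\bar y\,dt=\frac{\hat{\bar y}(s)}{\prod_{i\ge2}(z_i-s)} . \tag{8}$$

Outside case (a), $\mathcal V_0\ne\{0\}$ and $\dim\mathcal V\ge3$. We assume this for the rest of this subsection. Define $\gamma(t)\in\mathcal V^*$ by $\gamma(t)(f)=f(t)/f_*(t)$. Let $\Omega$ be the set of limit points of this bounded curve as $t\to\infty$. Let $\Gamma$ be the closure of the curve, and $Q=\operatorname{conv}\Gamma$.

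Elements of $\Omega$ vanish on $\mathcal V_0$, whereas no $\gamma(t)$ does, by shift invariance. The curve is injective, since otherwise it would be periodic and $\gamma(0)\in\Omega$. So each continuous $\psi=o(f_*)$ defines a continuous function on $\Gamma$ by
$$\psi[\gamma(t)]=\psi(t)/f_*(t),\qquad \psi[e]=0\quad(e\in\Omega).$$
Fix a linear right inverse $e\mapsto w(e)$ of $w\mapsto\Lambda_w$. The next lemma shows that some large states prescribe when the output must rise.

**Lemma 1** *(Forced recoveries).* There is $t_0>0$ such that $\gamma(t)$ is an extreme point of $Q$ for all $t\in[0,t_0]$. If $e$ is an extreme point, and bounded signals $y_R\ge-1$ keep the internal state bounded from $w(Re)$, then
$$R^{-1}\int\psi\,y_R\to\psi[e]\qquad(R\to\infty)$$
for continuous $\psi=o(f_*)$. The convergence is uniform when $\psi/f_*$ ranges over a compact set in the supremum norm.

*Proof.* The adjoint of the shift by $\tau$ is invertible and takes the ray of $\gamma(t)$ to that of $\gamma(t+\tau)$. It therefore maps the cone over $Q$ into itself. So if $\gamma(t+\tau)$ is extreme, then so is $\gamma(t)$.

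Suppose that no $\gamma(t)$ with $t>0$ is extreme. Then each $\gamma(t)$ is a convex combination of $\gamma(0)$ and points of $\Omega$, with positive weight on $\gamma(0)$. It follows that $\dim\mathcal V_0=1$, and that every nonnegative $f\in\mathcal V$ with $f(0)>0$ is positive everywhere. Since $\dim\mathcal V\ge3$, there is a zero $z_1+i\omega$ with $\omega\ne0$. The function $e^{-z_1t}(1+\cos\omega t)$ gives a contradiction.

Now push the measure $R^{-1}f_*(y_R+1)\,dt$ forward by $\gamma$. By (4), its mass tends to one and its first moment tends to $e$. The only probability measure on $Q$ whose barycenter is the extreme point $e$ is $\delta_e$ [18, Prop. 1.4]. So these measures converge weakly to $\delta_e$. ∎

*Proof of Theorem 2(b), (c).* The functional $\bar e(f)=\int_0^\infty f$ is interior to the cone over $Q$. Call a finite representation $\bar e=\sum a_ee$, with extreme points $e$ and $a_e\ge0$, a *rule*. Its weights sum to $m_*=\int f_*$. Any finitely many extreme points have positive weights in some rule. There is also a rule that avoids $\gamma(0)$, because $\gamma(0)$ is a limit of other extreme points.

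Fix $\theta\in(0,1)$ and finitely many rules, specified below. Take as test states $(w(-\theta\bar e),0)$ and $(w(Re),0)$, for the points $e$ used in these rules. By (5), they lie in $\theta'\mathcal R$ for every $\theta'>\theta$.

Suppose that, for arbitrarily large $R$, some controller and gain keep all their trajectories bounded. Denote the outputs by $y_0$ and $y_e$, and the function in (3) by $G_R$. For each rule, the initial states in the combination
$$\bar y=y_0+\frac\theta R\sum a_ey_e$$
cancel. So (3) applies, and $\bar y$ annihilates $\mathcal V$. With $h_0=y_0+1\ge0$, Lemma 1 and (4) give
$$\int\psi\bar y=\int\psi h_0-\int\psi+\theta\sum a_e\psi[e]+o(1),\qquad \int fh_0=(1-\theta)\int f\quad(f\in\mathcal V). \tag{9}$$

*A rule that acts at once.* Take a rule with weight $a>0$ on $\gamma(0)$. For $s>z_1$, (9) gives $\hat{\bar y}(s)\ge\theta a-1/s+o(1)$. Hence, for large $R$,
$$G_R(s)>0\quad\text{at any fixed } s>\max\{z_1,1/(\theta a)\}. \tag{10}$$

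*A rule that waits.* Take a rule that avoids $\gamma(0)$, and choose $t_1>0$ such that it uses no $\gamma(t)$ with $t<t_1$. Then
$$\hat{\bar y}(s)\le(1-\theta)m_*+m_*e^{-(s-z_1)t_1}-1/s+o(1).$$
Fix $s>\max\{z_1,2/a\}$ with $m_*e^{-(s-z_1)t_1}<1/(2s)$. If $\theta>1/2$ and $(1-\theta)m_*<1/(2s)$, then $G_R(s)<0$ for large $R$. This contradicts (10) and proves (b).

Now let $N\ge3$ and let $\theta$ be arbitrary. Put $g_R(s)=G_R(s)/\prod_{i\ge2}(z_i-s)$, which is continuous on $(z_1,\infty)$. By (3) and (8),
$$\int J_s\bar y=g_R(s)\,\hat{\bar\lambda}(s),\qquad \hat{\bar\lambda}(s)\ge0, \tag{11}$$
where $\bar\lambda$ is the same combination of the corrections. By (10), there is a fixed $s_2>z_N$ at which $g_R$ has the sign $(-1)^{N-1}$ for large $R$.

*A rule with weight at infinity.* The function $e^{-z_2t}\in\mathcal V_0$ is positive, so it exposes the face $\operatorname{conv}\Omega$ of $Q$. Hence $\Omega$ contains an extreme point. Take a rule with weight $a'>0$ on it. Since $J_s\le J_*$, and $e(J_*)=c_*$ on $\Omega$, (9) gives
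$$\int J_s\bar y\le\int(J_*-J_s)-\theta a'c_*+o(1).$$
So $g_R(s_1)<0$ for a fixed $s_1\in(z_1,s_2)$ close to $z_1$ and all large $R$.

*No sign change.* Let $s\in[s_1,s_2]$. By analyticity, $J_s$ agrees with no element of $\mathcal V$ on $[0,t_0]$. So there are $\tau_i\in[0,t_0]$ and real $b_i$ with
$$\sum b_i\gamma(\tau_i)=0,\qquad \sum b_iJ_s[\gamma(\tau_i)]\ne0 .$$
Take a rule with positive weights on these points, and perturb its weights by a small multiple of $b$. The two rules have different values of $\sum a_eJ_s[e]$. By compactness, finitely many such pairs serve all $s\in[s_1,s_2]$, with a uniform gap.

Subtract the identities (11) for a pair. The term $y_0$ cancels, and by Lemma 1 the left side is nonzero for large $R$, uniformly in $s$. Thus $g_R$ has no zero on $[s_1,s_2]$. Comparing its signs at the endpoints shows that $N$ is even. This proves (c). ∎

**Remark 1** *(Scope of the obstruction).* This proof uses only safety, the linearity of the stable unfiltered loop, and $\lambda\ge0$. Parts (b) and (c) therefore also hold for a nonlinear class-$\mathcal K$ function, and for controllers that receive $\lambda$ through linear anti-windup terms. The parity in (c) is the one associated in [4] with a spurious equilibrium of the filter.

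### C. Coherent families

We now prove the positive parts of Theorem 2. The main step shows that only $s>z_1$ needs attention, because a late positive excursion of $y$ controls the signs at smaller $s$.

**Lemma 2** *(Late loops).* Let $N\ge1$. There is $c_0>0$, depending only on $(Z,g)$, with the following property. Suppose that $0<\theta<1$, that step signals $y_i\ge-\theta$ satisfy $\mathcal Ly_i=p_i$, and that all their mixtures satisfy
$$s^N\int J_s\bar y\le c_0(1-\theta),\qquad s>z_1. \tag{12}$$
Then the points $p_i$ admit a coherent family.

*Proof.* Fix a step $\Delta_0$ so small that $e^{-z\Delta_0}$ is nonreal for every nonreal zero $z$. Put $\xi=e^{-s\Delta_0}$, $\xi_i=e^{-z_i\Delta_0}$ and $\pi_+=\prod_{i=1}^N(\xi-\xi_i)$. Up to sign, the characteristic polynomial of $e^{-Z\Delta_0}$ is $\pi_+(1-\xi)^{n_0}\pi_1$, with $\pi_1>0$ on $[0,1]$. Its multiples are loops. Constants below depend only on $(Z,g)$.

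*The other zeros.* For each $\varepsilon\in(0,1)$ there is a polynomial $M_\varepsilon\ge1$ on $[0,1]$ such that
$$P_\varepsilon=(1-\xi)^{n_0}\pi_1M_\varepsilon$$
has coefficients in $[-\varepsilon,C]$. To see this, let $T$ be a long truncation of the series $(1-\xi/\rho)^{-L}$ given by (B) for $\pi_1$. Let $A_k=k^{-1}(\xi+\dots+\xi^k)$, and take
$$M_\varepsilon=T\Big(\frac{1-A_k}{1-\xi}\Big)^{n_0}.$$
Then $\pi_1T$ is close in $\ell^1$ to a fixed nonnegative sequence, and the coefficients of $(1-A_k)^{n_0}-1$ are $O(1/k)$. A large $k$ gives the claim.

*The positive zeros.* For $L\ge4N$, divide $\xi^L=\pi_+S_L+r_L$. The coefficients of $r_L$ are $O(\nu_L)$, where $\nu_L=L^{\mu-1}\xi_1^L$. The quotient $S_L$ is the complete homogeneous symmetric polynomial of degree $L-N$ in $\xi,\xi_1,\dots,\xi_N$. Keeping only the terms in $\xi$ and the $\mu$ copies of $\xi_1$ gives
$$S_L\ge c\,\nu_L\,\sigma_L,\qquad \sigma_L(s):=\sum_{0\le j\le L/2}(\xi/\xi_1)^j .$$
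For large $L$, take $\varepsilon=\nu_L$. The coefficients of $P_\varepsilon(\xi^L-r_L)/\nu_L$ are then bounded below, uniformly in $L$. A fixed positive multiple of this polynomial is a loop $W_L\ge-1$ with
$$\frac{\hat W_L(s)}{\varpi(s)}\ge c_1\sigma_L(s),\qquad \varpi(s):=\frac{(1-\xi)^{n_0+1}}{s}\,\pi_+(\xi),\qquad s>0 .$$

*Domination.* Put $a=(1-\theta)/2$. For $s>z_1$, we have $\sigma_L\uparrow\sigma_\infty=(1-\xi/\xi_1)^{-1}$. On that interval, the ratio of $\varpi\sigma_\infty$ to $-s^{-N}\prod_{i\ge2}(z_i-s)$ lies between two positive constants. So for a suitable $c_0$, (8) and (12) give
$$\hat{\bar y}/\varpi\ge-\tfrac12ac_1\sigma_\infty,\qquad s>z_1 .$$

The mixtures are loops, so their transforms vanish at every zero, with multiplicity. Hence $|\hat{\bar y}/\varpi|\le C_1$ on $(0,z_1+1]$, with $C_1$ depending on the $y_i$. Choose $\delta\in(0,1)$ with $ac_1\sigma_\infty(z_1+\delta)\ge2C_1$. Then choose $L$ with $\sigma_L\ge\sigma_\infty/2$ on $[z_1+\delta,\infty)$. Since $\sigma_L$ decreases in $s$,
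$$(\hat{\bar y}+a\hat W_L)/\varpi\ge0\qquad\text{for all }s>0 .$$
The signals $y_i+aW_L>-1$ form a coherent family. ∎

*Proof of Theorem 2(a), (d).* Every compact subset of the open convex set $\theta\mathcal N$ lies in a polytope in $\theta\mathcal N$ with the origin in its interior. By Theorem 1, it suffices to find coherent families.

*The case $\dim\mathcal V\le2$.* This includes $N=0$ and the third case of (a). By (5), $\mathcal N$ is an intersection of at most two open half-spaces with independent normals. Each compact subset therefore lies in a simplex in $\mathcal N$ around the origin, and a simplex has only one mixture.

*The case $N=1$ with no zero to the right of $z_1$.* The vertices lie in $\theta\mathcal N$ for some $\theta<1$. The elements of $\mathcal V$ are $e^{-z_1t}$ times trigonometric polynomials, so the nonnegative ones are preserved by shifts in both directions. By (5), $\theta\mathcal N$ is then invariant under the flow with $y\equiv-\theta$.

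We may therefore choose $y_i\ge-\theta$ with $y_i=-\theta$ on $[0,T)$, for an integer $T\ge1/z_1$. For a mixture, $\bar y+\theta$ is nonnegative, vanishes on $[0,T)$, and has transform $\theta/z_1$ at $z_1$. Hence
$$\hat{\bar y}(s)\le\frac{\theta}{z_1}e^{-(s-z_1)T}-\frac\theta s\le0,\qquad s>z_1,$$
and (12) holds. This completes (a).

*The case of even $N\ge2$.* Take any finitely many points of $\theta\mathcal N$ and any step signals $y_i\ge-\theta$ for them. For all $s>z_1$,
$$\int J_s\bar y\le\int J_*(\bar y+\theta)=\theta\int J_* .$$
For $s\ge z_N+1$, the denominator in (8) is negative and $\hat{\bar y}(s)\ge-\theta/s$. Therefore
$$s^N\int J_s\bar y\le\theta\prod_{i\ge2}\frac{s}{s-z_i}.$$
So the left side of (12) is at most $C\theta$, with $C$ depending only on $(Z,g)$. Lemma 2 applies for all small $\theta$.

*The case $N=1$ with no nonreal zero of real part $z_1$.* We reduce it to the even case. Each $f\in\mathcal V$ has the form $e^{-z_1t}(a+f_0)$, where $f_0$ decays and has only nonreal exponents. A nonzero $f_0$ takes negative values. By compactness of the unit sphere and uniform decay, there is $T$ such that $f\ge0$ on $[0,T]$ implies $f\ge0$ on $[0,\infty)$.

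Choose $z_0\in(0,z_1)$ larger than every real part of a zero that is below $z_1$. Append the mode $\dot w_0=z_0w_0+y$. The enlarged pair is controllable, has two positive real zeros, and has the space $\mathcal V^+=\mathcal V\oplus\mathbb Re^{-z_0t}$. Define $E:\mathcal V^+\to\mathcal V$ by
$$E(f+ae^{-z_0t})=f+ae^{(z_1-z_0)T}e^{-z_1t}.$$
A nonnegative element of $\mathcal V^+$ has $a\ge0$, so $E$ preserves nonnegativity by the choice of $T$. By equivalence of norms, $\int Ef\le C\int f$ for nonnegative $f\in\mathcal V^+$.

Lift $w$ linearly to $w^+=(w,w_0)$ with $\Lambda_{w^+}=\Lambda_w\circ E$. By (5), the lift maps $\theta\mathcal N$ into $2C\theta\mathcal N^+$, where $\mathcal N^+$ belongs to the enlarged pair. For small $\theta$, the even case gives a coherent family for the lifted points. The lift preserves linear relations, so this family is also coherent for the original points. ∎

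## IV. Construction of the controller

It remains to realize (7). The functions $m_j$ are nonlinear, so the filter itself has to compute them. Put $D(v)=\max\{-1-v,0\}$.

**Lemma 3** *(Computation by the filter).* Let $\Pi$ be compact and convex with $0\in\Pi$. Let finitely many continuous $m_j:\Pi\to[0,\infty)$ vanish at the origin, and let $\delta>0$. There are $M>0$, a kernel $k_1$, and rows $\Psi_j$, all continuous and compactly supported in $(0,\infty)$, with the following property. For $w\in\Pi$, the solutions of
$$V_j=\Psi_jw+k_1*D(V_j)$$
are uniformly bounded, have support in a fixed interval $[0,T_0]$, and satisfy
$$\Big|M^{-1}\int D(V_j)-m_j(w)\Big|\le\delta .$$

*Proof.* *Approximation.* Combinations of the functions $D(\omega v)$, $\omega\in\mathbb R$, give all continuous piecewise linear functions of $v$ that vanish near zero. Powers of linear forms span the polynomials without constant term. So combinations of the functions $D(\omega^\top w)$ are dense among the continuous functions on $\Pi$ that vanish at the origin.

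Approximate $-m_j-\min\{4m_j/\delta,1\}$ within $\delta/4$ by such a combination $F_j$, with rational coefficients. Then $|D(F_j)-m_j|\le\delta/2$. Let $C_0$ bound on $\Pi$ all $|F_j|$ and all the functions $D(\omega^\top w)$ used. Choose a common denominator $L>2C_0$. Repeating terms and inserting zero vectors, write
$$F_j(w)=\frac1L\sum_{i=1}^H(-1)^iD(\omega_{ji}^\top w).$$

*Time slots.* Let $b:\mathbb R\to[0,1]$ be continuous, supported in $[0,1-2\eta]$, and equal to one on $[\eta,1-3\eta]$. Let $\varrho\ge0$ be continuous, supported in $[0,\eta]$, with integral one. Put $o_l=3^l\,2^{H+2}$ for $l=1,\dots,M$, and
$$\Psi_j(\tau)=\sum_ib(\tau-2^i)\,\omega_{ji}^\top,\qquad k_1(\tau)=\frac1L\sum_{l,i}(-1)^i\varrho(\tau-o_l+2^i).$$
Let $U=\varrho*F_j(b(\cdot)w)$. We claim that $D(V_j)$ equals
$$\lambda^\circ(\tau)=\sum_iD\big(b(\tau-2^i)\,\omega_{ji}^\top w\big)+\sum_lD\big(U(\tau-o_l)\big).$$

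Each term of $k_1*\lambda^\circ$ is bounded by $C_0/L<1/2$. It is supported in a slot $[\nu,\nu+1]$ with
$$\nu=o_l+2^{i'}-2^i\qquad\text{or}\qquad\nu=o_l+o_{l'}-2^i .$$
The terms of the first kind with $i=i'$ add up to $U(\tau-o_l)$.

For the other terms, write $\nu=2^{H+2}q+r$ with $|r|\le2^H$. The integer $q$ is odd for the first kind and even for the second. Moreover, $(q,r)$ determines $(l,i,i')$ or $(\{l,l'\},i)$, respectively. These slots therefore differ from the slots $2^i$ and $o_l$, and each receives at most two terms. There the signal stays above $-1$, so $D$ vanishes. Thus $D(\Psi_jw+k_1*\lambda^\circ)=\lambda^\circ$, and the claim follows from uniqueness for the Volterra equation.

Since $U=F_j(w)$ on $[2\eta,1-3\eta]$,
$$\Big|M^{-1}\int\lambda^\circ-D(F_j(w))\Big|\le5\eta C_0+HC_0/M .$$
Take $\eta$ small and $M$ large. ∎

**Proposition 2** *(Realization).* Let $\Pi$ and $m_j$ be as in Lemma 3. Suppose that (7) holds with $\theta<1$ for step signals with $\mathcal L\Phi'=I$ and $\mathcal L\kappa'=0$. Then every compact subset of $\Pi\times[-1,\infty)$ is linearly recoverable.

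*Proof.* We first treat the reduced loop $\dot w=Zw+g\,(v+D(v))$, whose initial state we denote by $w^0\in\Pi$.

*Gaps.* Let $\beta$ be continuous and $\Delta$-periodic, with values in $[0,1]$. Let it vanish near the grid points and equal one outside a small fraction of each period. Put
$$\varphi_0=\beta\Phi'\,[\mathcal L(\beta\Phi')]^{-1},\qquad \kappa_0=\beta\kappa'-\varphi_0\,\mathcal L(\beta\kappa').$$
These signals are continuous and vanish near the grid. They satisfy $\mathcal L\varphi_0=I$ and $\mathcal L\kappa_0=0$. If the fraction is small, they satisfy (7) with a slightly larger $\theta<1$.

*An integral equation.* Apply Lemma 3 with a small $\delta$, and set
$$\varphi_\varepsilon=\varphi_0(I+C_1)+\sum_j\Psi_j\Big(\frac{t-j\Delta}{\varepsilon}\Big),\qquad k_\varepsilon=\frac{\kappa_0}{\varepsilon M}+\varphi_0C_2+\frac1\varepsilon k_1\Big(\frac t\varepsilon\Big).$$
Choose $C_1=O(\varepsilon)$ and $C_2=O(1)$ so that $\mathcal L\varphi_\varepsilon=I$ and $\mathcal Lk_\varepsilon=g$.

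Let $\lambda(t)=\sum_jD(V_j((t-j\Delta)/\varepsilon))$ and $v=\varphi_\varepsilon w^0+k_\varepsilon*\lambda$. The terms containing $\Psi_j$ and $k_1$ add up to $\sum_jV_j((t-j\Delta)/\varepsilon)$. This sum is supported in the windows $[j\Delta,j\Delta+\varepsilon T_0]$. For small $\varepsilon$, the remaining terms vanish in these windows, because $\varphi_0$ and $\kappa_0$ vanish near the grid. As $\varepsilon\to0$, they converge uniformly to
$$\varphi_0(t)w^0+\sum_j\kappa_0(t-j\Delta)\,M^{-1}\int D(V_j).$$
For small $\delta$, this is uniformly above $-1$. Hence, for a small fixed $\varepsilon$, we have $\lambda=D(v)$. The solution of
$$v=\varphi_\varepsilon w^0+k_\varepsilon*D(v)$$
therefore vanishes after a time $T$ that is independent of $w^0$.

*A finite-dimensional controller.* The two conditions on $\mathcal L$ imply that
$$X_1=e^{Zt}+e^{Zt}*(g\varphi_\varepsilon),\qquad X_2=e^{Zt}g+e^{Zt}*(gk_\varepsilon)$$
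have compact support. The internal state is $w=X_1w^0+X_2*D(v)$. Choose $F$ with $Z+gF$ Hurwitz. Then
$$v=Fw+Pw^0+q*D(v),\qquad P=\varphi_\varepsilon-FX_1,\quad q=k_\varepsilon-FX_2 . \tag{13}$$
By Weierstrass' theorem in the variable $e^{-t}$, we can approximate $P$ and $q$ uniformly on $[0,\infty)$ by finite combinations of $e^{-jt}$, $j\ge1$. Make this replacement in (13).

By Gronwall's inequality, the solution changes little on $[0,T]$, uniformly in $w^0$. Continue it after $T$ with $D(v)$ set to zero. This is a stable linear system whose forcing has changed uniformly little, so $|v|<1$ for $t\ge T$. The continuation is therefore the true solution. Its forcing decays, so $w\to0$.

Writing $y=v+D(v)$, the new law is realized from rest by
$$\dot{\tilde w}=Zw+gy+(w-\tilde w),\qquad \dot\eta_j=-j\eta_j+(w-\tilde w),\qquad \dot\rho_j=-j\rho_j+y-v . \tag{14}$$
Indeed, $w-\tilde w=e^{-t}w^0$, $\;e^{-jt}w^0=w-\tilde w-(j-1)\eta_j$, and $\rho_j=e^{-jt}*D(v)$. Collect $w$ and the states of (14) in $X$. Then $v=\mathsf CX$ and $\dot X=\mathsf AX+\mathsf By$. The matrix $\mathsf A+\mathsf{BC}$ is Hurwitz, because it is similar to a block triangular matrix with Hurwitz diagonal blocks. The compact set $\Pi\times\{0\}$ lies in the region of attraction of the reduced loop.

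*The filter.* Now drive (14) with the actual output $y$ of the plant, and set
$$u_{\rm nom}=-c^\top Ax+\alpha(v-y).$$
This is a linear controller that reads only $x$. By (1), $\dot y=\alpha(v+D(v)-y)$. The error $\epsilon=y-v-D(v)$ satisfies
$$|\dot\epsilon+\alpha\epsilon|\le C(|X|+|\epsilon|)$$
almost everywhere, with $C$ independent of $\alpha$.

Let $X^\top\mathsf PX$ be a strict Lyapunov function for $\mathsf A+\mathsf{BC}$. For all large $\alpha$, the function $X^\top\mathsf PX+\epsilon^2$ decreases exponentially on a fixed sublevel set where the filter is inactive. In particular, the unfiltered loop is Hurwitz.

For initial states in a compact set, Gronwall's inequality gives $|\epsilon(t)|\le C'(e^{-\alpha t}+1/\alpha)$ on every fixed time interval. So $X$ converges uniformly there to the reduced solution as $\alpha\to\infty$. The reduced solutions are all well inside the sublevel set at some common positive time. The filtered solutions are then inside it too, for large $\alpha$, and they converge to zero. ∎

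## V. Examples

**Vehicle sideslip protection.** The bicycle model in [8], at $30$ m/s with sideslip $\beta\le2^\circ$, has the single zero $43.8\ {\rm s^{-1}}$. The filter studied there recovers yaw rates $r$ between $-5^\circ/{\rm s}$ and $29^\circ/{\rm s}$ at $\beta=0$. The internal state is $w\approx r-(53.7\ {\rm s^{-1}})\beta$, and Proposition 1 gives, up to rounding,
$$\mathcal R=\{\beta\le2^\circ,\ w>-119^\circ/{\rm s}\}.$$
By Theorem 2(a), every compact part of this set is linearly recoverable. Within the linear model and without steering limits, the narrow interval is thus due to the choice of controller and gain.

**Four states that defeat every linear controller.** Let $\dot w_j=jw_j+y$ for $j=1,2,3$, so that $\theta^*=0$. The proof of Theorem 2 uses large test states, but the obstruction is already visible for small ones. Take $y(0)=0$ and
$$p_1=(0,-\tfrac38,-\tfrac12),\quad p_2=(0,\tfrac18,\tfrac16),\quad p_3=(0,\tfrac38,\tfrac14),\quad p_4=(0,-\tfrac18,-\tfrac1{12}).$$
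Then $p_1+3p_2=p_3+3p_4=0$.

Let $M_k$ be the moments of $\rho=2e^{-t}-1\in[-1,1]$ under the measure $e^{-t}(y+1)\,dt$. By (4), a bounded safe trajectory has $M_0=1$, and $(M_1,M_2)$ equals
$$(\tfrac34,\tfrac56),\qquad(-\tfrac14,\tfrac16),\qquad(-\tfrac34,\tfrac56),\qquad(\tfrac14,\tfrac16),$$
respectively. In this slice, (5) reads $M_1^2<M_2<1$. All four states are recoverable, and they lie only three quarters of the way from the origin to the boundary.

The Cauchy–Schwarz inequality with the weight $1+\rho$ gives
$$M_3\ge\frac{(M_1+M_2)^2}{1+M_1}-M_2 .$$
For the combination $\bar y=(y_1+3y_2)/4$, this yields $8\hat{\bar y}(4)=M_3\ge2/63$. By the symmetry $\rho\mapsto-\rho$, the combination $(y_3+3y_4)/4$ has $8\hat{\bar y}(4)\le-2/63$. By (3), $G(4)$ would be both positive and negative. So for every linear nominal controller and every gain, one of the four trajectories is unbounded while remaining safe.

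## VI. Conclusion

For a controllable single-input linear plant with one affine constraint of relative degree one, we characterized the polytopes of internal states around the origin that a safety filter can recover with a linear nominal controller. The one-signed correction of the filter imposes a sign condition on the positive real axis, and there is no other restriction. This yields the complete list of plants for which linear design loses nothing on compact sets. For the other plants, the loss is bounded by a constant factor when the number of positive real zeros is even, and unbounded when that number is odd and at least three.

The controllers of Section IV are existence proofs. They have high order and high gain, and we make no claim about their robustness to noise. Their minimal order, the exact value of $\theta^*$ when it lies strictly between zero and one, the nongeneric case noted after Theorem 2, and plants with several inputs or constraints remain open.

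## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, 2017.

[2] M. F. Reis, A. P. Aguiar, and P. Tabuada, "Control barrier function-based quadratic programs introduce undesirable asymptotically stable equilibria," *IEEE Control Syst. Lett.*, vol. 5, no. 2, 2021.

[3] P. Mestres, Y. Chen, E. Dall'Anese, and J. Cortés, "Control barrier function-based safety filters: Characterization of undesired equilibria, unbounded trajectories, and limit cycles," *J. Nonlinear Sci.*, vol. 36, 2026.

[4] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," *IEEE Control Syst. Lett.*, vol. 10, 2026.

[5] F. Lawan, J. Carrasco, and L. Su, "Safe stabilising full-order affine control barrier functions for linear systems (extended)," arXiv:2609.12990, 2026.

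[6] P. Mestres, S. S. Mousavi, P. Ong, and A. D. Ames, "Safe stabilizing linear feedback: Necessary and sufficient conditions, optimality, and margins," arXiv:2607.21794, 2026.

[7] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

[8] A. K. Kiss, P. Mestres, A. Bartfai, S. S. Mousavi, and A. D. Ames, "Regions of attraction of CBF-based safety filters for stable planar linear systems," arXiv:2610.21221, 2026.

[9] A. A. Stoorvogel, A. Saberi, and G. Shi, "Properties of recoverable region and semi-global stabilization in recoverable region for linear systems subject to constraints," *Automatica*, vol. 40, no. 9, 2004.

[10] T. Hu and Z. Lin, *Control Systems with Actuator Saturation*. Birkhäuser, 2001.

[11] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers," *SIAM J. Control*, vol. 10, no. 2, 1972.

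[12] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[13] M. Vidyasagar, "On undershoot and nonminimum phase zeros," *IEEE Trans. Autom. Control*, vol. 31, no. 5, 1986.

[14] M. Leshno, V. Y. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, no. 6, 1993.

[15] F. Stelzer, A. Röhm, R. Vicente, I. Fischer, and S. Yanchuk, "Deep neural networks using a single neuron: Folded-in-time architecture using feedback-modulated delay loops," *Nature Commun.*, vol. 12, 2021.

[16] L. Zaccarian and A. R. Teel, *Modern Anti-windup Synthesis*. Princeton Univ. Press, 2011.

[17] V. Powers and B. Reznick, "Polynomials that are positive on an interval," *Trans. Amer. Math. Soc.*, vol. 352, no. 10, 2000.

[18] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed. Springer, 2001.
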